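# Energy barriers proportional to the depth below the threshold in the spherical $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy barrier between a typical minimum of the pure spherical $p$-spin model, $p\ge3$, and the configurations at overlap $q$ with it. The barrier is optimized over all continuous paths. Let $\delta>0$ be the depth of the minimum below the threshold energy. For $q$ larger than a constant $q_*(p)<1$, we prove that as $N\to\infty$ the barrier lies between $(1-q^p)\delta/(1+C(1-q))$ and $(1-q^p)\delta$, where $C$ depends only on $p$. The barrier to complete decorrelation therefore lies between $c(p)\,\delta$ and $\delta$. Near the threshold this is parametrically larger than the Franz–Parisi barrier, which is $O(\delta^{5/4})$. The proof rests on a maximum principle for connected subsets of the landscape. We do not determine the exact constant in the decorrelation barrier.

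---

At low temperature, the time that a glassy system needs to forget a local minimum is governed by the highest point of the best path leading away from it. The pure spherical $p$-spin model is the standard setting for this problem. Its stationary points have been counted [2,3], and minima dominate them below a threshold energy $\epsilon_{\rm th}$. It has remained unclear how far towards $\epsilon_{\rm th}$ the system must climb in order to relax.

Ros, Biroli and Cammarota [1], continuing [4], located the saddles that surround a given minimum and found that the lowest lies strictly below the threshold. They noted that crossing it need not complete an escape, and asked for the highest barrier on a path that decorrelates. Later work studied rare saddles [5], the minima behind them [6], interpolating paths [7], triplets of minima [8] and rare trajectories [9,10]. The lower bounds known to us that hold for all paths constrain a single overlap. This is the approach of the Franz–Parisi potential [11] and of its rigorous versions [12]. Such bounds allow the path to sit at the best configuration of each latitude, although these configurations need not be joined to one another. Here we use the continuity of the path and obtain the correct order of the barrier.

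Let $p\ge3$. The energy density $\epsilon(\sigma)$ is the centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $(\sigma\cdot\sigma')^p/2N$, and $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$. As in [1], we condition a fixed point $\sigma^0$ to be stationary with energy $\epsilon_0$. We set $\delta=\epsilon_{\rm th}-\epsilon_0>0$ and
$$
\mathcal B(q)=\inf_{\sigma(\cdot)}\ \max_{0\le s\le1}\ \epsilon(\sigma(s))-\epsilon_0 ,
$$
where the infimum is over continuous paths with $\sigma(0)=\sigma^0$ and $\sigma(1)\cdot\sigma^0\le q$. The paths may depend on the disorder, and their length is unrestricted. We call an event *overwhelming* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

**Theorem 1.** *There are $q_*<1$ and $C<\infty$, depending only on $p$, with the following property. For all fixed $\delta>0$, $q\in[q_*,1)$ and $\omega>0$, the event*
$$
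\frac{(1-q^p)\,\delta}{1+C(1-q)}-\omega\ \le\ \mathcal B(q)\ \le\ (1-q^p)\,\delta+\omega \tag{1}
$$
*is overwhelming. The upper bound holds for every $q\in[0,1)$. In particular, there is $c(p)>0$ such that $c(p)\delta-\omega\le\mathcal B(0)\le\delta+\omega$ is overwhelming.*

**Corollary.** *Let $\epsilon_0$ lie strictly between the ground state energy and $\epsilon_{\rm th}$. With probability tending to one, these bounds hold for all but an exponentially small fraction of the local minima of energy at most $\epsilon_0$.*

The upper bound in (1) is attained by Subag's algorithm [13] started at $\sigma^0$. The new statement is the lower bound, with constants independent of $\delta$. For $q\ge q_*$, the Franz–Parisi potential rises above $\epsilon_0$ by at most $O(\delta^{5/4})$ (Sec. F). The lowest saddle of [1] lies below the maximum of that potential. As $\epsilon_0\to\epsilon_{\rm th}$, both therefore underestimate the decorrelation barrier by a diverging factor.

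We deduce the lower bound from a geometric statement. For $\sigma\cdot\sigma^0>0$, define the excess depth
$$
e(\sigma)=\sqrt2\,\big[(\sigma\cdot\sigma^0)^{-p}\,(\epsilon_{\rm th}-\epsilon(\sigma))-\delta\big].
$$
It vanishes at $\sigma^0$ and, asymptotically, along Subag's path. Every latitude contains configurations with $e>0$. The next theorem says that they cannot be reached without first visiting configurations where $e$ is much more negative.

**Theorem 2 (maximum principle).** *There are $q_*<1$ and $C<\infty$, depending only on $p$, such that the following is overwhelming for all fixed $q\in[q_*,1)$ and $w,\omega>0$. If a connected subset of the cap $\{\sigma\cdot\sigma^0\ge q\}$ contains $\sigma^0$ and satisfies $e\ge-w$, then it satisfies $e\le C(1-q)\,w+\omega$.*

The proof has two parts. We first consider a constrained stationary point together with everything that gradient evaluations can generate from it. We show that its complexity and its excess depth are paid for by dips of $e$ at intermediate overlaps. This inequality has no additive error, and the dips enter with total weight $O(1-q)$. We then bound the dips by projecting the connected set onto the generated subspace. Controlling the loss in this projection is a problem of the same kind, conditional on more information. The small weight makes the recursion contract.

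Several ingredients have precedents. The sequential conditioning is that of message passing [14]. Counting approximate stationary points through their volume follows [15]. Lemma 2 is a matrix Crisanti–Sommers functional [16], combined with an argument of the kind used to bound message-passing algorithms [17]. The reference overlaps in Sec. D are the memoryless ones that appear in [8].

In conclusion, decorrelation requires climbing a fixed fraction of the way to the threshold, however shallow the minimum. We have not identified this fraction, and $q_*$ is not explicit. Nor do we decide whether two prescribed distant minima can be joined strictly below the threshold.

## Supplemental Material

Sec. A introduces a limiting Hilbert space. Sec. B proves a Kac–Rice bound for sequences of conditionings, and Sec. C bounds the change of complexity along such a sequence. Sec. D contains the main computation. Theorem 2 is proved in Sec. E, and the remaining statements in Sec. F.

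### A. Notation and the limiting space

Put $H=-\sqrt2\,\epsilon$ and extend it homogeneously. Then $H(y)=\langle J,y^{\otimes p}\rangle$, where $J$ is Gaussian in $\mathrm{Sym}^p\mathbb R^N$ with covariance $N^{-1}\mathrm{Id}$. We condition on $\nabla H(\sigma^0)=ph_0\sigma^0$, where $h_0=-\sqrt2\epsilon_0$. For $\theta\in\mathrm{Sym}^{p-1}\mathbb R^N$, let
$$
Z\theta=\sqrt p\,J[\theta,\cdot],\qquad \theta\vee v=\sqrt p\,\mathrm{Sym}(\theta\otimes v),\qquad \varphi(y)=\sqrt p\,y^{\otimes(p-1)} .
$$
Then $Z\varphi(y)=\nabla H(y)$, $\langle J,\theta\vee v\rangle=\langle Z\theta,v\rangle$, and
$$
\langle\theta\vee v,\theta'\vee v'\rangle=\langle\theta,\theta'\rangle\langle v,v'\rangle+(p-1)\langle\theta[v'],\theta'[v]\rangle. \tag{2}
$$

We represent $\sigma$ by $y=\sigma/(\sigma\cdot\sigma^0)$. The cap becomes $\mathbb B=\{y:\langle y,\sigma^0\rangle=1,\ |y|^2\le1+\tau\}$, with $\tau=q^{-2}-1$. With $E_\infty=2\sqrt{(p-1)/p}$,
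$$
e(y)=H(y)-h_0-E_\infty(|y|^p-1).
$$
The law of this function does not depend on $h_0$. We also use
$$
\zeta(r)=(1+r)^p-1-pr,\qquad A(r)=\int_0^r\sqrt{\zeta''}=E_\infty\big((1+r)^{p/2}-1\big),
$$
and $d=(\zeta'')^{-1/2}$, $\alpha=-d'$, $\alpha_*=\alpha(0)$, $\kappa=(p-2)/2$. The function $\alpha$ is positive and strictly decreasing. From Sec. C on, $c$ and $C$ denote positive constants depending only on $p$, and $\tau$ is small in terms of $p$.

Two standard events are overwhelming.

* **(R1)** $|H(y)|\le C_0|y|^p$ for all $y$, with $C_0=C_0(p,h_0)$. This bounds all derivatives on bounded sets [18, Cor. 59].
* **(R2)** For any fixed radius and accuracy, at all $y$ in the ball of that radius, the empirical spectrum of $\nabla^2H(y)$ is that close, in the weak topology, to the semicircle law of variance $p(p-1)|y|^{2p-4}$.

The second follows from concentration of the GOE spectrum at speed $N^2$ and a net, as in [13, Lemma 3]. The conditioning changes the Hessian by a matrix of bounded rank.

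Consider a countable list of overwhelming events that includes (R1), (R2) for rational parameters, and the events of Sec. B. Suppose that Theorem 2 fails. Then there is a sequence of couplings, with $N\to\infty$, that violates its conclusion and eventually belongs to each event of the list. Fix a free ultrafilter. Let $\mathcal H$ be the Hilbert space of bounded sequences of vectors, modulo those whose norm has limit zero. By (R1), $H$, $\nabla H$ and $e$ pass to $\mathcal H$, and so does $Z$ on tensors over finite-dimensional subspaces. We work in $\mathcal H$ through Sec. E.

A set $\mathcal K\subset\mathbb B$ is a **$w$-cluster** if $\sigma^0\in\mathcal K$, $e\ge-w$ on $\mathcal K$, and every continuous linear functional maps $\mathcal K$ onto an interval. The limit of a bounded sequence of connected sets has the last property, and orthogonal projections preserve it. The union $\mathcal K_w$ of all $w$-clusters is a $w$-cluster. It thus suffices to prove that, for every $w>0$,
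$$
e\le C\tau w\quad\text{on }\mathcal K_w. \tag{3}
$$

### B. Flags and their complexity

A **flag** $\mathcal F$ consists of orthonormal vectors $u_0=\sigma^0,u_1,\dots,u_m$ and orthonormal tensors $\theta_0=(\sigma^0)^{\otimes(p-1)},\theta_1,\dots,\theta_m$. Writing $V_k=\mathrm{span}(u_0,\dots,u_k)$, we require $\theta_k\in\mathrm{Sym}^{p-1}V_k$ and $Z\theta_k\in V_k$. Each step $k\ge1$ is of one of two types.

* In a *gradient step*, $\theta_k\in\mathrm{Sym}^{p-1}V_{k-1}$ and $r=\langle Z\theta_k,u_k\rangle\ge0$. We set $s_k=\frac12+\log r$.
* In a *stationary step*, there is $x\in V_k$ with $\langle x,u_k\rangle=\sqrt t>0$, such that the component of $\varphi(x)$ orthogonal to $\theta_0,\dots,\theta_{k-1}$ is $\sqrt\gamma\,\theta_k$. Write $\langle\nabla H(x),u_k\rangle=\mu\sqrt t$ and $\varsigma^2=p(p-1)|x|^{2p-4}$. We require $z:=\mu/\varsigma\ge2$, and set
$$
\rho=\varsigma^2t/\gamma,\qquad s_k=\tfrac12+\tfrac12\log\rho+\Omega(z).
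$$
Here $\Omega$ is the logarithmic potential of the semicircle law on $[-2,2]$.

In a stationary step, $\langle J,\theta_k\vee u_k\rangle=z\sqrt\rho$ and $|\theta_k\vee u_k|^2=1+\rho$. Let $T$ be the restriction of $J$ to $\mathrm{Sym}^pV_m$. The **complexity** of the flag is
$$
\Sigma(\mathcal F)=\sum_{k=1}^m s_k-\tfrac12\big(|T|^2-h_0^2\big).
$$

**Lemma 1.** *Every flag in $\mathcal H$ has $\Sigma(\mathcal F)\ge0$.*

*Proof.* The *data* of a flag are the types of its steps and the coordinates of $T$, the $\theta_k$ and the points $x$ in the basis $(u_k)$. Fix data with $\Sigma<0$. An orthonormal frame in $\mathbb R^N$ starting with $\sigma^0$ *realizes* them to accuracy $\omega_0$ if two conditions hold. The restriction of $J$ is within $\omega_0$ of $T$, and each $Z\theta_k$ is within $\omega_0$ of the span of the frame. We show that, for small $\omega_0$, the absence of a realization is overwhelming. By (R1) this also excludes all nearby data. Countably many such neighborhoods cover the data with $\Sigma<0$, and we put the corresponding events in the list of Sec. A.

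Choose $\omega_0\ll\omega_1\ll\dots\ll\omega_m\ll\omega\ll1$. Suppose that (R1) and (R2) hold and that a realization $(u_k)$ exists. We construct perturbed frames $(u_k')$ successively. Let $\tilde u_k$ be the normalized projection of $u_k$ orthogonal to $u_0',\dots,u_{k-1}'$. Take
$$
u_k'=\sqrt{1-|v|^2}\,\tilde u_k+v,\qquad |(L_k^2+\omega^2)^{1/2}v|\le\omega_k ,
$$
with $v$ orthogonal to $u_0',\dots,u_{k-1}',\tilde u_k$. On this space, $L_k=-r\,\mathrm{Id}$ for a gradient step. For a stationary step, $L_k$ is the compression of $\sqrt{t/\gamma}\,(\nabla^2H(x)-\mu)$.

Let $\theta_k'$ have the given coordinates in the new frame. By Taylor expansion, the component of $Z\theta_k'$ orthogonal to $u_0',\dots,u_k'$ is $L_kv+O(\omega_k^2/\omega^2+\omega_{k-1}/\omega)$. Its norm is at most $(1+\omega)\omega_k$. The restriction of $J$ remains within $\omega$ of $T$. By (R1) and (R2), the Haar measure of these frames is at least
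$$
e^{-o(N)}\prod_k\omega_k^N\det(L_k^2+\omega^2)^{-1/2}\ \ge\ \prod_k\omega_k^N\,e^{-N(s_k-1/2+o_\omega(1))}.
$$

Now fix a frame. By (2), the components of the $Z\theta_k'$, $k\ge1$, orthogonal to the frame are independent Gaussian vectors of covariance $N^{-1}\mathrm{Id}$. They are independent of the restriction of $J$ and of the conditioning. The frame therefore satisfies the above estimates with probability at most
$$
e^{-\frac N2(|T|^2-h_0^2)+No_\omega(1)}\prod_k\omega_k^Ne^{N/2}.
$$
Markov's inequality bounds the probability of a realization, on (R1) and (R2), by $e^{N(\Sigma+o_\omega(1))}$. If some $r=0$, the same argument applies with $\log\omega$ in place of $\log r$. ∎

In particular $r>0$ in every gradient step. Any unit tensor in $\mathrm{Sym}^{p-1}V_m$ orthogonal to the previous ones thus defines a further gradient step. Such a step changes $\Sigma$ by at most $\frac12+\log r-\frac12r^2\le0$.

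Set $V^{(0)}=V_m$ and $V^{(j+1)}=V^{(j)}+Z\,\mathrm{Sym}^{p-1}V^{(j)}$. Gradient steps extend $\mathcal F$ to flags $\mathcal F_j$, $j\ge1$, whose vectors span $V^{(j)}$ and whose tensors span $\mathrm{Sym}^{p-1}V^{(j-1)}$. The sequence $\Sigma(\mathcal F_j)$ is nonincreasing and nonnegative.

The **closure** $\overline V$ of $\mathcal F$ is the closed span of the $V^{(j)}$. It is the smallest closed subspace that contains $V_m$ and is stable under $\nabla H$. We denote the projections onto $V^{(j)}$ and $\overline V$ by $\Pi_j$ and $\Pi$.

### C. The change of complexity along an extension

Extend a flag by steps that we renumber $1,\dots,m$. All are gradient steps, except possibly the first. Take points $z_1,\dots,z_n$ in the final space and a matrix $\beta=\mathrm{diag}(\beta_i)$ with $\beta_i>0$.

Let $\Phi(k)$ be the Gram matrix of the projections of the $z_i$ onto the space reached after step $k$. Let $z_i^0$ be these projections for $k=0$. Let $\Gamma(k)$ be the Gram matrix of the projections of the $\varphi(z_i)$ onto the span of all tensors used up to step $k$. Interpolate $\Phi$ and $\Gamma$ linearly, and put
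$$
\Xi_{ij}(s)=p\,\Phi_{ij}(s)^{p-1},\qquad D=\Xi-\Gamma .
$$
During a gradient step $k$ we have $\Gamma(s)\preceq\Gamma(k)\preceq\Xi(k-1)\preceq\Xi(s)$, the last inequality by the Schur product theorem. Hence $D\succeq0$ there. Also $D(m)\succeq0$.

**Lemma 2.** *Let $K(s)\succ0$ be Lipschitz with $-K'\succeq\Phi'$. If the first step is stationary, assume equality on $[0,1]$. Then the change $\Delta\Sigma$ of complexity satisfies*
$$
\Delta\Sigma+\sum_i\beta_i\big[H(z_i)-H(z_i^0)\big]\le\tfrac12I+\tfrac12\mathrm{tr}\big(K(0)\beta D(0)\beta\big)+\tfrac13(g-1)_+^3,
$$
$$
I=\int_0^m\mathrm{tr}\big(K\beta\,\Xi'\beta+K^{-1}\Phi'\big)\,ds .
$$
*The last term is present only if the first step is stationary. In that case $g^2=\rho\,(1-\psi^TK(0)^{-1}\psi)$, with $\psi_i=\langle z_i,u_1\rangle$.*

*Proof.* Let $T_{\rm new}$ and $B$ be the components of the final $T$ and of $\sum_i\beta_iz_i^{\otimes p}$ orthogonal to the tensors over the old space. The left side equals $\sum_ls_l+\langle B,T_{\rm new}\rangle-\frac12|T_{\rm new}|^2$.

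Let $l$ be a new step, and let $k\le l$ be an old or new step. By (2), the tensors $\theta_k\vee u_l$ are mutually orthogonal. They have norm one, except when $k=l$ is the stationary step. For $k<l$ they are orthogonal to $T_{\rm new}$. Put $b_{kl}=\langle B,\theta_k\vee u_l\rangle$.

In a gradient step, for any $\ell>0$,
$$
s_l\le\ell\langle T_{\rm new},\theta_l\vee u_l\rangle-\log\ell-\tfrac12 .
$$
For $z\ge2$, write $z=g_0+1/g_0$ with $g_0\le1$, so that $\Omega(z)=g_0^2/2-\log g_0$. Differentiation in $g$ shows that
$$
\Omega(z)\le gz-\tfrac12g^2-\log g-1+\tfrac13(g-1)_+^3\qquad(g>0).
$$
With $g=\ell\sqrt\rho$, the bound on $s_l$ thus extends to the stationary step, with the extra terms $-\rho\ell^2/2+(g-1)_+^3/3$. Maximizing over $T_{\rm new}$ bounds the left side by
$$
\tfrac12|B|^2-\tfrac12\sum_{k<l}b_{kl}^2+\sum_lj_l+\tfrac13(g-1)_+^3,\qquad j_l=\ell_lb_{ll}+\tfrac12\ell_l^2-\log\ell_l-\tfrac12 .
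$$
We have $|B|^2=\int\mathrm{tr}(\beta\Xi\beta\Phi')$ and $\sum_{k<l}b_{kl}^2=\sum_l\int_{l-1}^l\mathrm{tr}(\beta\Gamma(l-1)\beta\Phi')$. The first two terms therefore equal $\frac12\int\mathrm{tr}(\beta D\beta\Phi')+\frac14\sum_lb_{ll}^2$.

We claim that $\ell_l$ can be chosen so that
$$
j_l+\tfrac14b_{ll}^2\le\tfrac12\int_{l-1}^l\mathrm{tr}\big(K\beta\Gamma'\beta+K^{-1}\Phi'\big). \tag{4}
$$
On this step, $\Phi'=\psi\psi^T$, $\beta\Gamma'\beta=\chi\chi^T$ and $b:=b_{ll}=\chi\cdot\psi$, where $\psi_i=\langle z_i,u_l\rangle$ and $\chi_i=\beta_i\langle\varphi(z_i),\theta_l\rangle$.

Suppose first that $-K'=\Phi'$. Put $y=\psi^TK(l)^{-1}\psi$. The right side of (4) is $\frac12[\chi^TK(l)\chi+b^2/2+\log(1+y)]$. The choice $\ell=(1+y)^{-1/2}$ gives (4), because $\ell b\le\frac12\chi^TK(l)\chi+\frac12\ell^2y$. For the stationary step it gives the stated $g$.

For a general gradient step with $b\ne0$, put $k(s)=\chi^TK(s)\chi$. Then $-k'\ge b^2$, and the integrand is at least $k+b^2/k$. Replace $k$ by the affine function of slope $-b^2$ that agrees with it where it is closest to $|b|$. This lowers $k+b^2/k$ pointwise, and the scalar version of the preceding case applies. If $b=0$, take $\ell=1$.

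Finally substitute $\Gamma'=\Xi'-D'$ and integrate by parts. The remaining terms are $-\mathrm{tr}(K(m)\beta D(m)\beta)$ and $\int\mathrm{tr}((K'+\Phi')\beta D\beta)$. Both are nonpositive. ∎

**Lemma 3.** *Let $\mathcal F$ be a flag, $x\in\mathcal K_w$ and $\omega>0$. There is $x^*\in\mathcal K_w$ with*
$$
e(x^*)-e(\Pi x^*)\ge e(x)-e(\Pi x)-\omega ,
$$
*such that either $x^*\in\overline V$, or $x^*$ defines a stationary step after $\mathcal F_j$ for all large $j$.*

*Proof.* Apply Lemma 2 to gradient steps after $\mathcal F_j$, with one point, a small constant weight $\beta$, and $K=d(\Phi-1)/\beta$. Letting the number of steps grow, we obtain, for $z\in\overline V\cap\mathbb B$,
$$
e(z)\le e(\Pi_jz)+C\big[\Sigma(\mathcal F_j)-\inf_i\Sigma(\mathcal F_i)\big]+C|\Pi_jz-\Pi_{j-1}z|. \tag{5}
$$

Assume $x\notin\overline V$, since otherwise $x^*=x$ works. Fix $j$. At finite $N$, consider the sphere $\{y:\Pi_jy=\Pi_jx,\ |y|=|x|\}$. Maximize $H$ over the component containing $x$ of the subset where $H\ge H(x)$. The maximizer is a local maximum on the sphere. Its limit $x^*$ belongs to $\mathcal K_w$ and has $e(x^*)\ge e(x)$. Moreover $\nabla H(x^*)-\mu x^*\in V^{(j)}$ for some $\mu$, and the second-order condition together with (R2) gives $\mu\ge2\varsigma$. This proves the alternative.

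Now apply (5) to $z=\Pi x^*$, whose projections $\Pi_j$ and $\Pi_{j-1}$ are those of $x$. It gives $e(\Pi x^*)\le e(\Pi x)+\omega$ when $j$ is large. ∎

### D. The weights that cancel the gain

Fix $0<t\le\tau$ and define $1+r_i=(1+t)^{i/n}$ for $0\le i\le n$. In this section $o(1)$ refers to $n\to\infty$. By homogeneity there is a number $k_n=1+o(1)$ such that the numbers $d_i=k_nd(r_i)$ satisfy
$$
d_{i-1}d_i\,\big(\zeta'(r_i)-\zeta'(r_{i-1})\big)=r_i-r_{i-1}\qquad(1\le i\le n).
$$
Put
$$
\alpha_i=\frac{d_{i-1}-d_i}{r_i-r_{i-1}},\qquad \alpha_{n+1}=0,\qquad \beta_i=\alpha_i-\alpha_{i+1},\qquad\lambda_i=\frac{\beta_i}{d_i}.
$$
The weights are positive, since $d$ is decreasing and strictly convex. We have $\beta_n=\alpha(t)+o(1)$ and $\sum_{i<n}\beta_i\le Ct$.

**Lemma 4.** *Let $\Phi$ be a piecewise linear path of $n\times n$ matrices on $[0,m]$ with $\Phi'\succeq0$. Put $W=\Phi-\Phi(0)$ and $v_i=W_{ii}$. Assume that:*

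1. *$\Phi(0)$ is a Gram matrix of unit vectors with entries at least $1-2\tau$, and $v_i\le2\tau$;*
2. *$W(s)=s\,\psi\psi^T$ on $[0,1]$, where $\psi_i=c_ir_i/\sqrt t$ and $c_i=\Phi_{in}(0)$;*
3. *$v_n(s)=t$ for $s\ge1$.*

*Then there is $K$ as in Lemma 2, with equality on $[0,1]$, such that for $\rho=t\zeta''(t)/\zeta'(t)$,*
$$
\tfrac12I+\tfrac13(g-1)_+^3\le\sum_i\beta_iA(v_i(m))+o(1).
$$
*The error is uniform in $\Phi$. For fixed $n$, $K$ and $K^{-1}$ are bounded uniformly in $\Phi$.*

*Proof.* We may assume $v_i(m)\ge r_i$ for all $i$. Otherwise, prolong the path by raising diagonal entries one at a time. Since $K_{ii}\beta_i^2\zeta''+(K^{-1})_{ii}\ge2\beta_i\sqrt{\zeta''}$, this increases $\frac12I$ at least as much as the right side.

*Step 1: the reference matrix.* Let $W^0_{ij}=\min(r_i,r_j)$, $P_{ij}=d_id_j\zeta'(W^0_{ij})$ and $\Lambda=\mathrm{diag}(\lambda_i)$. Both $W^0$ and $P$ have tridiagonal inverses, and comparing entries gives $P^{-1}=(W^0)^{-1}+\Lambda$. Consequently
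$$
0\preceq P\preceq W^0,\qquad R:=(\Lambda^{-1}+W^0)^{-1}=\Lambda-\Lambda P\Lambda,\qquad\det(1+\Lambda W^0)=d_0/d_n .
$$
It follows that
$$
\log\det(1+\Lambda W^0)+\sum_i\beta_id_i\zeta'(r_i)+\sum_{i,j}\beta_i\beta_j\zeta(W^0_{ij})=2\sum_i\beta_iA(r_i)+o(1). \tag{6}
$$
Indeed, summing by parts, the three terms on the left tend to $\int_0^t\alpha/d$, $\int_0^t(\alpha/d-\alpha^2\zeta')$ and $\int_0^t\alpha^2\zeta'$. The right side tends to $2\int_0^t\alpha/d$.

*Step 2: the choice of $K$.* For $i<n$, we say that $i$ *stops* at the first time $s_i$ when $v_i=r_i$. Assumption 2 gives $s_i>1$. The index $n$ never stops, and we put $s_n=m$. Define
$$
W^*_{ij}=W_{ij}(\max(s_i,s_j)),\qquad\eta=W^*-W^0 .
$$
The diagonal of $\eta$ vanishes, and $\eta_{jn}=-(1-c_j)r_j$. Set $\nu_n=0$ and $\nu_j=-\sum_{i<n}\lambda_i\eta_{ij}$ for $j<n$. Let $\tilde d_j(v)=(1+\nu_j)d_j$ for $v\le r_j$, and
$$
\tilde d_j(v)=k_nd(v)+\nu_jd_j\Big(1-\frac{\kappa(v-r_j)}{200|\nu_j|}\Big)_+\quad\text{for }v\ge r_j .
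$$
The second term is absent if $\nu_j=0$. For small $\tau$ we have $-\tilde d_j'\ge0.99\,\kappa\,\tilde d_j$ when $v>r_j$. Put
$$
L(s)=\mathrm{diag}\Big(\frac{\beta_j}{\tilde d_j(v_j(s))}\Big),\qquad Y_{ij}(s)=\big(W^*_{ij}-W_{ij}(s)\big)\mathbf 1_{s<\max(s_i,s_j)},\qquad K=L^{-1}+Y .
$$
Since $|Y_{ij}|\le C\tau$ and $\sum_i\lambda_i\le C$, the matrices $K^{-1}$ and $L$ agree up to factors $1\pm C\tau$ as quadratic forms.

Let $\Phi'_{\mathcal S}$ be the restriction of $\Phi'$ to the stopped indices. Then $K'+\Phi'=M$, where $M=\Phi'_{\mathcal S}+(L^{-1})'$. By Cauchy–Schwarz, $\Phi'_{\mathcal S}\preceq Ct\,\mathrm{diag}(v_j'/\beta_j)$ on the stopped indices. Hence
$$
M\preceq(1-C\tau)(L^{-1})'\preceq0 ,
$$
so $K$ is admissible.

*Step 3: evaluation of $I$.* We use $K^{-1}=L-LYL+LYK^{-1}YL$. The matrix $LYL$ vanishes on pairs of stopped indices, and $M$ is supported on such pairs. Integrating $\mathrm{tr}\,K^{-1}(M-K')$ and $\mathrm{tr}\,K\beta\Xi'\beta$ gives
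$$
\begin{aligned}
I={}&\log\det(1+L(0)W^*)+\sum_i\beta_i(1+\nu_i)d_i\zeta'(r_i)+\sum_{i,j}\beta_i\beta_j\zeta_{ij}(W^*_{ij})\\
&+\sum_{j<n}\beta_j\int_{r_j}^{v_j(m)}\big(\tilde d_j\zeta''+1/\tilde d_j\big)\,dv-\mathcal C .
\end{aligned}\tag{7}
$$
Here $\zeta_{ij}(x)=(\Phi_{ij}(0)+x)^p-\Phi_{ij}(0)^p-p\Phi_{ij}(0)^{p-1}x$, and
$$
\mathcal C=-\int\mathrm{tr}(LYK^{-1}YLM)\ \ge\ (0.99-C\tau)\,\kappa\sum_{j<n}\sum_{i}\lambda_i\lambda_j\int_{s>s_j}Y_{ij}^2\,dv_j . \tag{8}
$$
The $j$th integral in (7) is at most $2A(v_j(m))-2A(r_j)+C|\nu_j|^3+o(1)$.

*Step 4: expansion of the determinant.* Put $\Delta_{ij}=|r_i-r_j|$ and
$$
\varrho_j=\sum_{i<n}\lambda_i\big(|\eta_{ij}|^3+\Delta_{ij}\eta_{ij}^2\big),\qquad \mathcal E=\sum_{j<n}\lambda_j\big(\sqrt\tau\,\varrho_j+\eta_{jn}^2\big).
$$
Let $S_j=\sum_{i\le n}\lambda_i|\eta_{ij}|$ and $Q_j=\sum_{i\le n}\lambda_i\eta_{ij}^2$. For $j<n$, Hölder's inequality bounds both $S_j$ and $\sqrt{Q_j}$ by $C(t^{1/6}\varrho_j^{1/3}+|\eta_{jn}|)$. Also $S_nQ_n\le Ct\sum_{j<n}\lambda_j|\eta_{jn}|^3$. Since $|\nu_j|\le S_j\le C\sqrt{Q_j}$,
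$$
\sum_{j\le n}\lambda_j\big(|\nu_j|^3+S_j^3+S_jQ_j\big)\le C\mathcal E. \tag{9}
$$

Let $X=\eta+\mathrm{diag}(\nu_j/\lambda_j)$ and
$$
F(\vartheta)=\log\det(\Lambda^{-1}+W^0+\vartheta X)-\sum_j\log\frac{1+\vartheta\nu_j}{\lambda_j}.
$$
Then $F(0)$ and $F(1)$ are the determinant terms in (6) and (7). The formula for $R$ gives
$$
F'(0)=-\sum_{i\ne j}\beta_i\beta_j\zeta'(W^0_{ij})\eta_{ij}-\sum_j\nu_j\beta_jd_j\zeta'(r_j),
$$
$$
\tfrac12F''(0)\le-\tfrac12\sum_{i,j}\lambda_i\lambda_j\eta_{ij}^2+\sum_j\lambda_j(\Lambda X\mathbf e_j)^TP(\Lambda X\mathbf e_j).
$$
By the choice of $\nu_j$, for $j<n$ we have
$$
\Lambda X\mathbf e_j=\sum_{i<n}\lambda_i\eta_{ij}(\mathbf e_i-\mathbf e_j)+\lambda_n\eta_{jn}\mathbf e_n .
$$
In the norm defined by $W^0\succeq P$, the squared lengths of $\mathbf e_i-\mathbf e_j$ and $\mathbf e_i$ are $\Delta_{ij}$ and $r_i$. By Cauchy–Schwarz, the last sum in the bound on $F''(0)$, including its term $j=n$, is at most $C\mathcal E$.

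For the third derivative, write the inverse of $\Lambda^{-1}+W^0+\vartheta X$ as $\mathrm{diag}(\lambda_j/(1+\vartheta\nu_j))-N_\vartheta$. A Neumann series gives $|(N_\vartheta)_{ij}|\le C\lambda_i\lambda_j$. Expand the trace of the cube in $F'''$.

* The purely diagonal term cancels the third derivative of the scalar logarithms.
* The other terms without $N_\vartheta$ are at most $C\sum_j\lambda_jS_jQ_j$, by $2|\eta_{jk}\eta_{ki}|\le\eta_{jk}^2+\eta_{ki}^2$.
* The terms containing $N_\vartheta$ are bounded by constants times products of the numbers $\lambda^T|X|(\Lambda|X|)^{k-1}\lambda$, with the $k$ summing to three. Here $|X|$ is taken entrywise. Each such number is at most $2^k\sum_j\lambda_jS_j^k$, because $(|X|\lambda)_j\le2S_j$.

Thus $|F'''|\le C\mathcal E$ on $[0,1]$, by (9). Combining these estimates with (6) and (7),
$$
I-2\sum_i\beta_iA(v_i(m))\le\sum_{i<j}\mathcal P_{ij}-\mathcal C+C\mathcal E+o(1), \tag{10}
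$$
$$
\mathcal P_{ij}=2\beta_i\beta_j\big[\zeta_{ij}(W^*_{ij})-\zeta(W^0_{ij})-\zeta'(W^0_{ij})\eta_{ij}\big]-\lambda_i\lambda_j\eta_{ij}^2 .
$$

*Step 5: the pair terms.* For a pair $(j,n)$ we have $\zeta_{jn}(c_jr_j)=c_j^p\zeta(r_j)$. The bracket in $\mathcal P_{jn}$ is therefore
$$
(1-c_j)r_j\zeta'(r_j)-(1-c_j^p)\zeta(r_j)\le-(p-2-C\tau)(1-c_j)\zeta(r_j).
$$
Since $1-c_j\le2\tau$, we obtain $\mathcal P_{jn}\le-(c/\tau)\lambda_j\eta_{jn}^2$.

Now let $i,j<n$ be distinct, and abbreviate $\eta=\eta_{ij}$ and $\Delta=\Delta_{ij}$. We have $\zeta_{ij}\le\zeta$ on the relevant range, and
$$
d_id_j\zeta''(W^0_{ij}+x)-1=\kappa(2x-\Delta)+O\big(\tau(|x|+\Delta)\big)+o(1).
$$
Integrating twice gives
$$
\mathcal P_{ij}\le\kappa\lambda_i\lambda_j\Big[\tfrac23\eta^3-\Delta\eta^2+C\tau\big(|\eta|^3+\Delta\eta^2\big)+o(1)\Big]. \tag{11}
$$

The cubic term is dangerous only when $\xi:=\eta-\Delta/2>0$. In that case we use $\mathcal C$. Label the pair so that $s_j\le s_i$. Put $h=r_i-v_i(s_j)$ and $Y_0=Y_{ij}(s_j)$. Since $W_{ij}(s_j)\le(v_i(s_j)+r_j)/2$, we have $Y_0\ge\xi+h/2$. The increments of $W$ are positive semidefinite, so
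$$
Y_{ij}(s)\ge Y_0-\sqrt{h\,(v_j(s)-r_j)}\qquad(s_j\le s\le s_i).
$$
As $Y_{ij}(s_i)=0$, it follows that $h>0$ and
$$
\int_{s>s_j}Y_{ij}^2\,dv_j\ge\frac{Y_0^4}{6h}\ge\frac{(\xi+h/2)^4}{6h}\ge\frac{64}{81}\,\xi^3 .
$$
By (8), this pair contributes at least $\frac34\kappa\lambda_i\lambda_j\xi^3$ to $\mathcal C$. For all real $\eta$ and all $\Delta\ge0$,
$$
\tfrac23\eta^3-\Delta\eta^2-\tfrac34(\eta-\Delta/2)_+^3\le-c\big(|\eta|^3+\Delta\eta^2\big).
$$
This is immediate for $\eta\le\Delta/2$. For $\eta>\Delta/2$, the left side equals $-\xi^3/12-\Delta^2\eta/2+\Delta^3/12$, which is at most $-\xi^3/12-\Delta^2\eta/3$. Altogether,
$$
\sum_{i<j}\mathcal P_{ij}-\mathcal C\le-c\sum_{j<n}\lambda_j\big(\varrho_j+\eta_{jn}^2/\tau\big)+o(1)\le-\frac c{\sqrt\tau}\,\mathcal E+o(1). \tag{12}
$$

*Step 6: the term containing $g$.* Since $\psi=W^*\mathbf e_n/\sqrt t$,
$$
g^2=\frac{\zeta''(t)}{\zeta'(t)}\Big(\frac1{\lambda_n}-\frac{(K(0)^{-1})_{nn}}{\lambda_n^2}\Big).
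$$
If $K(0)^{-1}$ is replaced by $R$, the parenthesis is $P_{nn}$ and this expression equals $k_n^2$. We have $R-K(0)^{-1}=RXK(0)^{-1}$ and $X_{nn}=0$. Also $|R_{ni}|\le Ct\lambda_i$ for $i<n$, and $|(K(0)^{-1})_{jn}|\le C\lambda_j$ for all $j$. Hence
$$
g^2\le1+C\sum_{j<n}\lambda_j\big(|\eta_{jn}|/t+S_j\big)+o(1).
$$
Hölder's inequality, $|\eta_{jn}|\le t$ and (9) give $(g-1)_+^3\le C\mathcal E+o(1)$. For small $\tau$, (12) absorbs this term and the error in (10). ∎

### E. Proof of the maximum principle

**Lemma 5.** *Let $\mathcal F$ be a flag. Let $x\in\mathcal K_w\setminus\overline V$ define a stationary step after $\mathcal F_j$ for all large $j$. Let $\Pi'$ project onto the smallest closed $\nabla H$-stable subspace containing $\overline V$ and $x$. Let $\Sigma'$ be the infimum of the complexities of the flags having this closure. Then, for some $\beta\in[(1-C\tau)\alpha_*,\alpha_*]$,*
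$$
\Sigma'+\beta\,[e(x)-e(\Pi x)]\le\Sigma(\mathcal F)+C\tau\sup_{y\in\mathcal K_w}\big(e(\Pi y)-e(\Pi'y)\big)_+ . \tag{13}
$$

*Proof.* Put $a=\Pi x$ and $t=|x-a|^2/|a|^2\in(0,\tau]$. Use the grid and weights of Sec. D. For $i<n$, the linear functional
$$
y\mapsto\langle y,x-a\rangle-r_i\langle y,a\rangle
$$
is negative at $\sigma^0$ and positive at $x$. It therefore vanishes at some $y_i\in\mathcal K_w$. Set $y_n=x$, $a_i=\Pi y_i$ and $z_i=\Pi'y_i/|a_i|$.

Extend $\mathcal F_j$ by the stationary step at $x$. Then add enough gradient steps to approximate the $z_i$ within $1/j$. All these flags have the closure described in the statement. Apply Lemma 2 to the projections of the $z_i$ onto the final space, and let $j\to\infty$ with $n$ fixed.

The matrix $\Phi(0)$ converges to the Gram matrix of the $a_i/|a_i|$, whose entries are at least $1-2\tau$. By the choice of $y_i$, the first increment converges to the one in assumption 2 of Lemma 4. We have $D(0)\to0$, because $\Pi_jy_i$ and $\Pi_{j-1}y_i$ both tend to $a_i$. For the same reason, $\rho\to t\zeta''(t)/\zeta'(t)$.

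Apply Lemma 4 to the path that has the limiting values at times $0$ and $1$, and the actual increments afterwards. Use the resulting $K$ on $[1,m]$, and continue it to $[0,1]$ by $K'=-\Phi'$. The matrices $K$ and $K^{-1}$ and the total variation of $\Phi$ are bounded. These replacements thus change $I$ and $g$ by amounts that vanish as $j\to\infty$. Using homogeneity and $\Sigma(\mathcal F_j)\le\Sigma(\mathcal F)$, we obtain
$$
\Sigma'+\sum_i\beta_i|a_i|^{-p}\big[e(\Pi'y_i)-e(\Pi y_i)\big]\le\Sigma(\mathcal F)+o_n(1).
$$
Since $\Pi'x=x$ and $\sum_{i<n}\beta_i\le C\tau$, letting $n\to\infty$ gives (13), with $\beta=\alpha(t)|a|^{-p}$. ∎

Define
$$
G(w)=\sup\big\{e(x)-e(\Pi x):\ x\in\mathcal K_w,\ \ \mathcal F\text{ a flag with }\Sigma(\mathcal F)\le\alpha_*w\big\}.
$$
This function is nondecreasing and bounded. The trivial flag $(\sigma^0)$ has complexity zero and closure $\mathbb R\sigma^0$. Hence $e\le G(w)$ on $\mathcal K_w$.

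We claim that $G(w)\le2w$ for all $w>0$. This holds for large $w$. It therefore suffices to prove it at $w$, assuming that it holds at every $w'\ge2w$.

Let $\Sigma(\mathcal F)\le\alpha_*w$ and $y\in\mathcal K_w$. Then $e(\Pi y)\ge-w-G(2w)\ge-5w$. So $\Pi\mathcal K_w$ is a $5w$-cluster, and
$$
e(\Pi y)\le G(5w)\le10w .
$$
Let $x$, $\Pi'$ and $\Sigma'$ be as in Lemma 5. Applying the assumption to flags that nearly attain $\Sigma'$ gives
$$
e(\Pi'y)\ge-w-2\max(2w,\Sigma'/\alpha_*).
$$
The supremum in (13) is thus at most $15w+2\Sigma'/\alpha_*$. By Lemma 1, $\Sigma'\ge0$. For small $\tau$, the left side of (13) therefore absorbs the term proportional to $\Sigma'$, leaving
$$
\beta\,[e(x)-e(\Pi x)]\le\Sigma(\mathcal F)+C\tau w. \tag{14}
$$
It follows that $e(x)-e(\Pi x)\le2w$. This bound is trivial for $x\in\overline V$, and Lemma 3 extends it to every $x\in\mathcal K_w$. The claim is proved.

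Now (14) is available for every $w$. Applied to the trivial flag, and combined with Lemma 3, it gives (3). This proves Theorem 2. ∎

### F. The barrier and the comparison with Franz–Parisi

*Lower bound in Theorem 1.* Fix $0<b\le\delta$. Suppose that a path reaches overlap $q$ while $\epsilon\le\epsilon_0+b$, and stop it when it first does so. Along it, $e\ge-\sqrt2\,b$. At its end, $e\ge\sqrt2\,[q^{-p}(\delta-b)-\delta]$. Theorem 2 gives
$$
(1-q^p)\,\delta\le(1+C(1-q))\,b+\omega .
$$
Choosing $b$ just below the left side of (1), and $\omega$ small, yields a contradiction. The bound on $\mathcal B(0)$ follows because $\mathcal B$ is nonincreasing.

*Upper bound.* We follow [13]. At $y$, (R2) provides a unit vector $v$ orthogonal to $\sigma^0$, $y$ and $\nabla H(y)$, with
$$
\nabla^2H(y)[v,v]\ge2\sqrt{\zeta''(|y|^2-1)}-\omega .
$$
Then $e(y+sv)\ge e(y)-\omega s^2-O(s^3)$, while $|y+sv|^2=|y|^2+s^2$. Concatenating short segments gives a path from $\sigma^0$ to any fixed overlap $q>0$ on which $e$ is bounded below by an arbitrarily small negative number. Along it, $\epsilon\le\epsilon_{\rm th}-q^p\delta$ up to an arbitrarily small error. The case $q=0$ follows from (R1). ∎

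*Proof of the Corollary.* The events just used depend only on the function $e$, whose conditional law is independent of the energy of $\sigma^0$. Apply the Kac–Rice formula to the stationary points at which these events fail, and use Cauchy–Schwarz to separate the Hessian determinant. Below the threshold, the second moment of this determinant is at most $e^{o(N)}$ times the square of its first absolute moment. This follows from concentration of the GOE spectrum and of its edge. The expected number of exceptional points is therefore an exponentially small fraction of the expected total.

By [2], the same holds for the saddles, and for the points whose energy is below $\epsilon_0$ by any fixed amount. By [3, Theorem 1], the number of stationary points of energy at most $\epsilon_0$, divided by its mean, tends to one in probability. Markov's inequality concludes the proof. ∎

*The Franz–Parisi potential.* On $\{|y|^2=1+t\}$, the field $H-h_0$ is a mixed spherical model with covariance function $\zeta(t\,\cdot)$. By the ground state formula [19], the maximum of $e$ there converges to
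$$
\inf_\phi\ \frac12\int_0^t\Big(\zeta''\phi+\frac1\phi-2\sqrt{\zeta''}\Big),
$$
where $\phi$ ranges over positive, concave, nonincreasing functions. The integrand is at least $c\min\{(\phi-d)^2,1\}$. Since $d''\ge c$ on $[0,1]$, the infimum is at least $ct^5$ for $t\le1$. At overlap $(1+t)^{-1/2}$, the zero-temperature Franz–Parisi potential therefore exceeds $\epsilon_0$ by at most $C\delta t-ct^5\le C'\delta^{5/4}$.

## References

1. V. Ros, G. Biroli and C. Cammarota, *Complexity of energy barriers in mean-field glassy systems*, arXiv:1809.05440.
2. A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013).
3. E. Subag, Ann. Probab. **45**, 3385 (2017).
4. A. Cavagna, I. Giardina and G. Parisi, J. Phys. A **30**, 7021 (1997).
5. V. Ros, arXiv:1912.04708.
6. V. Ros, G. Biroli and C. Cammarota, arXiv:2006.08399.
7. A. Pacco, G. Biroli and V. Ros, arXiv:2311.18411.
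8. A. Pacco, A. Rosso and V. Ros, arXiv:2410.18010.
9. T. Rizzo, arXiv:2012.09556.
10. P. Charbonneau, G. Folena, E. M. Malatesta, T. Rizzo and F. Zamponi, arXiv:2505.00107.
11. S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).
12. G. Ben Arous and A. Jagannath, arXiv:1705.04243; *Shattering versus metastability in spin glasses*, Comm. Pure Appl. Math. **77** (2024).
13. E. Subag, arXiv:1812.04588.
14. E. Bolthausen, Comm. Math. Phys. **325**, 333 (2014).
15. B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses* (2023).
16. J. Ko, *The Crisanti–Sommers formula for multiple spherical spin glasses* (2019).
17. A. El Alaoui and A. Montanari, arXiv:2009.11481.
18. G. Ben Arous, E. Subag and O. Zeitouni, Comm. Pure Appl. Math. **73**, 1732 (2020).
19. A. Jagannath and I. Tobasco, Comm. Math. Phys. **352**, 979 (2017); W.-K. Chen and A. Sen, Comm. Math. Phys. **350**, 129 (2017).
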